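# CONVERGENCE OF A BREGMAN PROJECTION ALGORITHM TO BOUNDARY SOLUTIONS OF MONOTONE PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a shrinking Bregman projection algorithm for common solutions of a monotone inclusion and a monotone equilibrium problem. The kernel $g$ is locally uniformly convex, and its linear perturbations have weakly compact sublevel sets. We assume qualification conditions that make the steps well defined, and that there is a common solution in $Dom(g)$, but not that there is one in the interior. With an adaptive choice of parameters, the algorithm converges strongly to the Bregman projection of the initial point onto the solution set. If the step sizes are unbounded, neither reflexivity nor differentiability is needed. If $g$ is essentially smooth, a constant step size suffices. When $Dom(g)$ has interior points, the nonadaptive algorithm with constant parameters converges to this projection for all data if and only if $g$ is essentially smooth and the non-interior part of $Dom(g)$ contains no line segment.

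**Keywords.** Boundary solution; Bregman projection; Equilibrium problem; Monotone operator; Nonreflexive space.

**2010 Mathematics Subject Classification.** 47H05, 47J25, 90C33.

## 1. Introduction

Variational inequalities, saddle point problems and convex programs can all be written as equilibrium problems [2]. Proximal and Mann iterations for these problems converge only weakly in general, and additional projections are a standard way to force strong convergence [3]-[5]. Yuan [1] combined a Mann step, two resolvents and a shrinking Bregman projection to find a zero of a maximal monotone operator that also solves a generalized equilibrium problem. In [1, Theorem 3.1] the space is reflexive. The kernel $g$ is finite everywhere and strongly coercive, and it is bounded, uniformly convex and uniformly smooth on bounded sets.

The closest related theorems also keep a solution away from the boundary of $Dom(g)$. Reich and Sabach [6] and Bauschke, Chen and Wang [7] use differentiable kernels that are finite everywhere. Bauschke and Combettes [8] and Combettes and Nguyen [9] admit Legendre kernels with a proper domain in reflexive spaces, but require a solution in its interior. Uba [10] treats countable families in uniformly convex and uniformly smooth spaces. There the whole constraint set lies in the interior, so the entropy examples are posed on a truncated simplex. These assumptions exclude, for instance, the entropy kernel for a game in which some strategy is unused in every equilibrium.

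Boundary solutions have been studied for other iterations applied to a single problem, both with paramonotonicity [11] and without it [12, 13]. One obstacle is that Bregman steps can stall near boundary points that are not solutions [14].

In this paper we remove the interior assumption from Yuan's algorithm, without assuming paramonotonicity. The standing conditions are (G1)-(G2) on the kernel and (H1)-(H3) on the data; they hold under the hypotheses of [1].

Theorem 3.1 gives a rule for choosing the parameters under which the iterates converge strongly to the Bregman projection onto the common solution set. For unbounded step sizes, which may grow arbitrarily slowly, the space may be nonreflexive, $g$ may be nondifferentiable and $Dom(g)$ may have empty interior. For essentially smooth kernels it is enough that the step sizes do not tend to zero. The theorem also covers the original parameters and contains [1, Theorem 3.1].

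Theorem 3.2 shows that neither step size condition can be weakened and that the rule cannot be replaced by simple alternation. Among kernels whose domain has interior points, Corollary 3.3 identifies exactly those for which constant parameters always work.

Several tools are borrowed. Bregman distances built on subgradients come from Kiwiel [15], and the study of the iterates through the intersection of the shrinking sets follows [5]. Our switching test is modeled on the gap test of level methods [16]. The new point is Step 4 of the proof, which shows that no point satisfies all late cuts of one problem with a uniform margin. We assume exact computations and prove no convergence rate.

Section 2 collects the assumptions and lemmas. Section 3 contains the theorems and their corollaries, including one for the entropy on $L^1$.

## 2. Preliminaries

Let $E$ be a real Banach space with dual $E^*$. For a convex set $D$, we write $\iota_D$ for its indicator function and $N_D$ for its normal cone. A proper, lower semicontinuous and convex function $g:E\to(-\infty,+\infty]$ is called a *kernel* if the following conditions hold:

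(G1) for every $\xi\in E^*$, the sublevel sets of $g-\langle\cdot,\xi\rangle$ are weakly compact;

(G2) if $x,w_n\in Dom(g)$ and $\frac12g(x)+\frac12g(w_n)-g(\frac{x+w_n}{2})\to0$, then $w_n\to x$.

Condition (G2) is local uniform convexity, and it implies strict convexity. The expression in (G2) does not decrease as $w_n$ moves away from $x$ along a ray. Hence uniform convexity on bounded sets implies (G2). In a reflexive space, strong coercivity implies (G1).

Put $U=int\,Dom(g)$. We call $g$ *essentially smooth* if $U\ne\emptyset$, $g$ is Gâteaux differentiable on $U$, and $\partial g(x)=\emptyset$ for $x\notin U$.

By (G1), the conjugate $g^*$ is finite on $E^*$. Put
$$V(w,\xi)=g(w)-\langle w,\xi\rangle+g^*(\xi)\ge0 .$$
This function is convex in each variable and vanishes exactly when $\xi\in\partial g(w)$. If $\xi=\nabla g(x)$, it is the Bregman distance $D_g(w,x)$. For $v^*\in\partial g(v)$ and $w\in Dom(g)$, direct expansion gives
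$$V(w,v^*)=V(w,\xi)-V(v,\xi)+\langle w-v,\xi-v^*\rangle. \tag{2.1}$$

We use the following standard facts.

(F1) For proper, lower semicontinuous, convex functions, $\partial(f_1+f_2)=\partial f_1+\partial f_2$ if one is continuous at a point where both are finite [17].

(F2) The operator $\partial g$ is maximal monotone. On $U$, the function $g$ is continuous, and $\partial g$ is nonempty-valued and locally bounded. At a point of $U$, $\partial g$ is a singleton exactly when $g$ is Gâteaux differentiable there. If $g$ is Gâteaux differentiable on $U$, then $\nabla g$ is norm-to-weak* continuous on $U$ [17].

(F3) Let $E$ be reflexive. The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. A maximal monotone operator $T$ has a zero if, for some $v$, we have $\langle x-v,x^*\rangle\ge0$ whenever $x^*\in Tx$ and $\|x\|$ is large [18].

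(F4) Let $M(y)$, $y\in K\subset E$, be weakly compact sets. If the convex hull of each finite set $\{y_i\}\subset K$ lies in $\bigcup_iM(y_i)$, then the sets $M(y)$ have a common point [19].

If $U\ne\emptyset$, then a sublevel set of $g$ contains a ball, so $E$ is reflexive by (G1).

Let $C\subset E$ be closed and convex, and put $K=C\cap Dom(g)$. Let $F:C\times C\to\mathbb R$ satisfy the usual conditions for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The generalized equilibrium problem of [1] is the case $F(x,y)=f(x,y)+\langle y-x,Bx\rangle+\varphi(y)-\varphi(x)$. Here $f$ satisfies (A1)-(A4), $B$ is continuous and monotone, and $\varphi$ is convex and lower semicontinuous.

Let $A:E\to2^{E^*}$ be monotone with $Dom(A)\subset C$. Define $S=S_A\cap S_F$, where
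$$S_A=\{z\in K:\langle y-z,y^*\rangle\ge0,\ \forall y\in Dom(g),\ y^*\in Ay\},$$
$$S_F=\{z\in K:F(z,y)\ge0,\ \forall y\in K\}=\{z\in K:F(y,z)\le0,\ \forall y\in K\}.$$
The last equality is Minty's lemma [2]. If $C\subset Dom(g)$, then $S_F$ is the usual solution set $EP(F)$. Lemma 2.2 identifies $S_A$.

We call the data $(C,A,F)$ *admissible* if, in addition:

(H1) either $C\cap U\ne\emptyset$, or $Dom(g)\subset C$ and each $F(x,\cdot)$ extends to a continuous convex function on $E$;

(H2) $Ran(\partial g+sA)=E^*$ for all $s>0$;

(H3) $S\ne\emptyset$.

**Lemma 2.1.** *Let $g$ be a kernel.*

(1) *If a closed convex set meets $Dom(g)$, then $V(\cdot,\xi)$ has a unique minimizer on it.*

(2) *If $V(x,\xi_n)\to0$ and $V(w_n,\xi_n)\to0$, then $w_n\to x$.*

(3) *Let $g$ be essentially smooth, $w_n\in U$ and $w_n\to x$. If $\sup_nV(v,\nabla g(w_n))<\infty$ for some $v\in U$, then $x\in U$.*

**Proof.** Part (1) follows from (G1) and strict convexity. For (2), note that
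$$\tfrac12g(x)+\tfrac12g(w_n)-g(\tfrac{x+w_n}2)\le\tfrac12V(x,\xi_n)+\tfrac12V(w_n,\xi_n),$$
and apply (G2).

For (3), choose $\rho>0$ and $M$ with $g\le M$ on the closed ball of center $v$ and radius $\rho$. Then $V(v,\xi)\ge g(v)-M+\rho\|\xi\|$, so $\{\nabla g(w_n)\}$ is bounded. Any weak* cluster point belongs to $\partial g(x)$. Hence $x\in U$. ∎

**Lemma 2.2.** *Let $g$ be a kernel, and let $A$ be maximal monotone with $Dom(A)\subset C$ and $Dom(A)\cap U\ne\emptyset$. Then* (H2) *holds, and*
$$S_A=\{z\in Dom(g):0\in Az+N_{Dom(g)}(z)\}.$$
*If also $Dom(A)\subset\overline{Dom(g)}$, then $S_A=A^{-1}(0)\cap Dom(g)$.*

**Proof.** Fix $v\in Dom(A)\cap U$ and $v^*\in Av$. For $\xi\in E^*$, the operator $T=\partial g+sA-\xi$ is maximal monotone by (F3). If $x^*\in Tx$, then
$$\langle x-v,x^*\rangle\ge g(x)-g(v)+\langle x-v,sv^*-\xi\rangle.$$
By (G1), the right side is positive outside a bounded set. Thus $T$ has a zero, which proves (H2).

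The inclusion $\supset$ in the formula for $S_A$ follows from monotonicity. Conversely, let $z\in S_A$, and put $L_m=\{g\le m\}$ for integers $m>\max\{g(z),g(v)\}$. The operator $A+N_{L_m}$ is maximal monotone, and $(z,0)$ is monotonically related to its graph. So there is $a_m\in Az$ with $\langle w-z,a_m\rangle\ge0$ for all $w\in L_m$.

All the sets $L_m$ contain a fixed ball of center $v$ and radius $\rho>0$. Therefore
$$\rho\|a_m\|\le\langle v-z,a_m\rangle\le\langle v-z,v^*\rangle.$$
A weak cluster point $a$ of $\{a_m\}$ lies in $Az$ and satisfies $\langle w-z,a\rangle\ge0$ on $\overline{Dom(g)}$. This proves the formula.

If $Dom(A)\subset\overline{Dom(g)}$, then $\langle y-z,y^*\rangle\ge\langle y-z,a\rangle\ge0$ whenever $y^*\in Ay$. By maximality, $0\in Az$. ∎

The next lemma uses the argument of Blum and Oettli [2].

**Lemma 2.3.** *Let $g$ be a kernel, assume* (A1)-(A4) *and* (H1)*, and let $r>0$ and $\xi\in E^*$. Then there are $u\in C$ and $u^*\in\partial g(u)$ with*
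$$rF(u,y)+\langle y-u,u^*-\xi\rangle\ge0,\quad\forall y\in C.$$
*If $Dom(g)\subset C$ and $F(x,y)=\langle y-x,Bx\rangle$, one can take $u^*=\xi-rBu$. In that case $B$ satisfies* (H2).

**Proof.** Put $k=V(\cdot,\xi)$ and
$$M(y)=\{u\in C:rF(y,u)+k(u)\le k(y)\},\quad y\in K.$$
These sets are closed and convex. Since $F(y,\cdot)$ has a continuous affine minorant, they are weakly compact by (G1). For a convex combination $u=\sum\lambda_iy_i$ of points of $K$, we have
$$\sum\lambda_i\big(rF(y_i,u)+k(u)-k(y_i)\big)\le-r\sum\lambda_iF(u,y_i)\le0,$$
so $u$ lies in some $M(y_i)$. By (F4), there is a point $u\in\bigcap_{y\in K}M(y)$.

For $y\in K$ and $0<t<1$, put $y_t=u+t(y-u)$. Then
$$0\le trF(y_t,y)+(1-t)rF(y_t,u)\le trF(y_t,y)+(1-t)t\big(k(y)-k(u)\big).$$
Divide by $t$ and use (A3). It follows that $u$ minimizes $k+rF(u,\cdot)$ on $C$. The assertions now follow from (F1) and (H1). ∎

## 3. Main results

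Fix $x_1\in C$ and $x_1^*\in\partial g(x_1)$. Put $h=V(\cdot,x_1^*)$, and let $Proj^g_Dx_1$ denote the minimizer of $h$ on $D$. Consider the algorithm
$$
\begin{cases}
C_1=C,\\
p_n^*\in\partial g(p_n),\quad x_n^*-p_n^*\in s_nAp_n,\\
y_n^*=\alpha_nx_n^*+(1-\alpha_n)p_n^*,\\
u_n\in C,\ u_n^*\in\partial g(u_n),\quad r_nF(u_n,y)+\langle y-u_n,u_n^*-y_n^*\rangle\ge0,\ \forall y\in C,\\
C_{n+1}=\{z\in C_n:\ell_n(z)\le0\}\ \text{ if }u_n\ne x_n,\qquad C_{n+1}=C_n\ \text{ if }u_n=x_n,\\
x_{n+1}=Proj^g_{C_{n+1}}x_1,\\
x_{n+1}^*\in\partial g(x_{n+1}),\quad\langle z-x_{n+1},x_{n+1}^*-x_1^*\rangle\ge0,\ \forall z\in C_{n+1},
\end{cases}\tag{3.1}
$$
where $\ell_n$ is the continuous affine function
$$\ell_n(z)=\langle z,x_n^*-u_n^*\rangle+g^*(u_n^*)-g^*(x_n^*).$$
On $Dom(g)$ we have $\ell_n(z)=V(z,u_n^*)-V(z,x_n^*)$. If the subgradients are not unique, any choice satisfying (3.1) is allowed. If $g$ is essentially smooth, then $\ell_n(z)=D_g(z,u_n)-D_g(z,x_n)$, and (3.1) is the iteration of [1].

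Each step is of one of three types.

- A *combined step* has $\alpha_n\in[0,1)$, $s_n>0$ and $r_n>0$.
- An *$A$-step* of size $\tau_n>0$ has $\alpha_n=0$, $s_n=\tau_n$, $r_n=0$ and $(u_n,u_n^*)=(p_n,p_n^*)$.
- An *$F$-step* of size $\tau_n>0$ has $\alpha_n=1$ and $r_n=\tau_n$. Here $p_n$ is not computed, and terms with the factor $1-\alpha_n$ are omitted.

**Switching rule.** Given positive numbers $\tau_n$, divide the iteration into consecutive phases $j=1,2,\dots$. Odd phases consist of $A$-steps and even phases of $F$-steps. If phase $j$ begins with step $m$, it ends with the first step $n\ge m$ for which
$$Q_n=\{w\in C:h(w)\le j,\ \ \ell_k(w)\le-\tau_k/j\ \text{ for }m\le k\le n\}$$
is empty.

This test costs one more minimization of $h$ over $C$ under finitely many affine constraints. It requires no further resolvent.

**Theorem 3.1.** *Let $E$ be a real Banach space, let $g$ be a kernel, and let $(C,A,F)$ be admissible. For every sequence of steps, algorithm* (3.1) *is well defined and $\{x_n\}$ converges strongly to a point $\bar x$, with $V(\bar x,x_n^*)\to0$. Moreover, $\bar x=Proj^g_Sx_1$ in each of the following cases.*

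(i) *The switching rule is used and $\sup_n\tau_n=\infty$.*

(ii) *The switching rule is used, $g$ is essentially smooth, and $\limsup_n\tau_n>0$.*

(iii) *All steps are combined steps with $\limsup_n\alpha_n<1$, $\liminf_ns_n>0$ and $\liminf_nr_n>0$; $g$ is essentially smooth; and either $S\cap U\ne\emptyset$ or $Dom(g)\setminus U$ contains no nondegenerate line segment.*

**Proof.** *Step 1. The algorithm is well defined, and $S\subset C_n$.*

Suppose that $(x_n,x_n^*)$ has been constructed. The pairs $(p_n,p_n^*)$ and $(u_n,u_n^*)$ exist by (H2) and Lemma 2.3. Put $a_n=(x_n^*-p_n^*)/s_n\in Ap_n$. For $w\in K$, identity (2.1) and the convexity of $V(w,\cdot)$ give
$$
\begin{aligned}
V(w,u_n^*)&\le V(w,y_n^*)-V(u_n,y_n^*)+r_nF(u_n,w),\\
V(w,y_n^*)&\le\alpha_nV(w,x_n^*)+(1-\alpha_n)V(w,p_n^*),\\
V(w,p_n^*)&=V(w,x_n^*)-V(p_n,x_n^*)+s_n\langle w-p_n,a_n\rangle.
\end{aligned}
$$
Hence
$$\ell_n(w)\le(1-\alpha_n)\big(s_n\langle w-p_n,a_n\rangle-V(p_n,x_n^*)\big)+r_nF(u_n,w)-V(u_n,y_n^*).\tag{3.2}$$
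For $z\in S$, we have $\langle z-p_n,a_n\rangle\le0$ and $F(u_n,z)\le0$. Therefore
$$\ell_n(z)\le-(1-\alpha_n)V(p_n,x_n^*)-V(u_n,y_n^*)\le0.\tag{3.3}$$

Suppose that $\ell_n(z)=0$. Then either $\alpha_n=1$, or $V(p_n,x_n^*)=0$ and so $p_n=x_n$. In both cases $y_n^*\in\partial g(x_n)$. Since also $V(u_n,y_n^*)=0$, strict convexity gives $u_n=x_n$. Thus
$$\ell_n(z)<0\quad\text{for all }z\in S\text{ whenever }u_n\ne x_n.\tag{3.4}$$

Consequently $C_{n+1}=C\cap H$, where $H$ is a finite intersection of closed half-spaces and $S\subset int\,H$. The point $x_{n+1}$ exists by Lemma 2.1(1). By (F1) and (H1),
$$x_1^*\in\partial(g+\iota_C)(x_{n+1})+N_H(x_{n+1})\subset\partial g(x_{n+1})+N_{C_{n+1}}(x_{n+1}).$$
This provides $x_{n+1}^*$.

*Step 2. The sequences $\{x_n\}$ and $\{u_n\}$ converge strongly.*

By (2.1) and the last line of (3.1),
$$V(w,x_n^*)\le h(w)-h(x_n),\quad\forall w\in C_n\cap Dom(g).\tag{3.5}$$
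Put $C_\infty=\bigcap_nC_n$ and $\bar x=Proj^g_{C_\infty}x_1$. The sequence $\{h(x_n)\}$ is nondecreasing, with limit $\beta\le h(\bar x)$. The sets $\{w\in C_n:h(w)\le\beta\}$ are nonempty, nested and weakly compact. They have a common point, so $\beta=h(\bar x)$.

Now (3.5) gives $V(\bar x,x_n^*)\to0$, and Lemma 2.1(2) gives $x_n\to\bar x$. For every $n$, either $u_n=x_n$ or $V(\bar x,u_n^*)\le V(\bar x,x_n^*)$. Hence $u_n\to\bar x$ as well.

Since $S\subset C_\infty$, it remains to prove that $\bar x\in S$.

*Step 3. If $g$ is essentially smooth and $C_\infty\cap U\ne\emptyset$, then $\bar x\in U$ and $\ell_n(w)\to0$ for every $w\in E$.*

By (3.5) and Lemma 2.1(3), $\bar x\in U$. By (F2), the sequences $\{x_n^*\}$ and $\{u_n^*\}$ are bounded and converge weak* to $\nabla g(\bar x)$. It follows that $g^*(x_n^*)=\langle x_n,x_n^*\rangle-g(x_n)$ and $g^*(u_n^*)=\langle u_n,u_n^*\rangle-g(u_n)$ have the same limit. This proves the claim.

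*Step 4. Suppose that the steps $k\ge m$ are all $A$-steps or all $F$-steps. Suppose also that $\sup_k\tau_k=\infty$, or that $g$ is essentially smooth and $\limsup_k\tau_k>0$. Then there are no $w\in K$ and $\delta>0$ with*
$$\ell_k(w)\le-\delta\tau_k,\quad\forall k\ge m.\tag{3.6}$$

We first record two consequences of (3.2) and monotonicity. For $y\in K$,
$$
\begin{aligned}
\ell_k(y)&\le\tau_k\langle y-u_k,y^*\rangle&&\text{in an $A$-step, if }y^*\in Ay,\\
\ell_k(y)&\le-\tau_kF(y,u_k)&&\text{in an $F$-step.}
\end{aligned}\tag{3.7}
$$

Assume that (3.6) holds. Fix $z\in S$ and put $w'=(1-\kappa)z+\kappa w$. By (3.4), for small $\kappa>0$ the point $w'$ strictly satisfies the finitely many cuts added before step $m$. For $k\ge m$, (3.3) and (3.6) give $\ell_k(w')\le-\kappa\delta\tau_k$. So $w'\in C_\infty\cap Dom(g)$, and (3.5) yields
$$\kappa\delta\tau_k\le-\ell_k(w')\le V(w',x_k^*)\le h(w'),\quad\forall k\ge m.\tag{3.8}$$
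This is impossible if $\sup_k\tau_k=\infty$.

Now let $g$ be essentially smooth. Then $v=u_m$ belongs to $C\cap U$, and it belongs to $Dom(A)$ in the case of $A$-steps. Since $u_k\to\bar x$ and $F(v,\cdot)$ is lower semicontinuous, (3.7) gives a constant $M$ with $\ell_k(v)\le M\tau_k$ for all $k\ge m$.

Put $w''=(1-\lambda)w'+\lambda v$, which lies in $C\cap U$ for $0<\lambda<1$. For small $\lambda$, it satisfies the cuts added before step $m$, and
$$\ell_k(w'')\le\big(\lambda M-(1-\lambda)\kappa\delta\big)\tau_k\le0,\quad\forall k\ge m.$$
Thus $w''\in C_\infty\cap U$. By Step 3, $\ell_k(w')\to0$. Then (3.8) forces $\tau_k\to0$, a contradiction.

*Step 5. Cases* (i) *and* (ii).

Suppose that phase $j$, beginning with step $m$, never ends. The sets $Q_n$, $n\ge m$, are then nonempty, nested and weakly compact. A common point satisfies (3.6) with $\delta=1/j$, contrary to Step 4. Hence every phase ends.

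Suppose that $\bar x\notin S_A$. Then there are $y\in K$ and $y^*\in Ay$ with $\langle y-\bar x,y^*\rangle=-2\delta<0$. By (3.7) and Step 2, $\ell_k(y)\le-\delta\tau_k$ in all sufficiently late $A$-steps. For large odd $j$ we also have $h(y)\le j$ and $1/j\le\delta$. So $y$ belongs to every set $Q_n$ of phase $j$, and that phase cannot end. This contradiction shows that $\bar x\in S_A$.

Suppose that $\bar x\notin S_F$. Then $F(y,\bar x)=2\delta>0$ for some $y\in K$. By (A4), $F(y,u_k)\ge\delta$ for all large $k$. The same argument, with even $j$, gives a contradiction. Hence $\bar x\in S$.

*Step 6. Case* (iii).

Fix $z\in S$. If $C_\infty\cap U=\emptyset$, then $S\cap U=\emptyset$, and the segment $[z,\bar x]$ lies in $Dom(g)\setminus U$. By hypothesis, $\bar x=z\in S$.

Otherwise Step 3 applies, and $\ell_n(z)\to0$. By (3.3), $V(p_n,x_n^*)\to0$. Lemma 2.1(2) gives $p_n\to\bar x\in U$. Thus the four sequences $\{x_n^*\}$, $\{p_n^*\}$, $\{y_n^*\}$ and $\{u_n^*\}$ are bounded and converge weak* to $\nabla g(\bar x)$. For $y^*\in Ay$, we obtain
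$$\langle y-p_n,y^*\rangle\ge s_n^{-1}\langle y-p_n,x_n^*-p_n^*\rangle\to0,$$
so $\bar x\in S_A$. For $y\in K$, we obtain
$$F(y,u_n)\le r_n^{-1}\langle y-u_n,u_n^*-y_n^*\rangle\to0,$$
so $\bar x\in S_F$ by (A4). ∎

Under the hypotheses of [1, Theorem 3.1], $g$ is an essentially smooth kernel with $U=E$. By Lemma 2.2, the data are admissible and $S=A^{-1}(0)\cap EP(F)$. That theorem is therefore a special case of (iii). Case (iii) also covers the kernel $-\sqrt{1-\|x\|^2}$ on the unit ball of a Hilbert space, with solutions on the sphere.

Cases (i) and (ii) extend to countably many operators and bifunctions satisfying (H1) and (H2) and having a common solution in $K$. Let each phase use one problem, and let each problem occur in infinitely many phases. Steps 1-5 apply unchanged, since each step of the algorithm involves only one problem.

We next show that the restrictions in Theorem 3.1 are needed.

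**Theorem 3.2.** *Let $T>0$. In each of the following situations there are admissible data and a starting pair $(x_1,x_1^*)$ for which the limit of* (3.1) *is not in $S$.*

(a) *$g$ is any kernel with $U\ne\emptyset$ that is not essentially smooth, and the steps are arbitrary with $s_n\le T$.*

(b) *$g$ is any kernel with $U\ne\emptyset$ such that $Dom(g)\setminus U$ contains a nondegenerate segment, and $r_n\le T(1-\alpha_n)s_n$ for all $n$.*

(c) *$\{\tau_n\}$ is any positive sequence tending to $0$, the switching rule is used, and $g:\mathbb R\to\mathbb R$ is a suitable differentiable kernel.*

(d) *$A$-steps and $F$-steps of size $1$ alternate, and $g$ is a suitable essentially smooth kernel on $\mathbb R^3$.*

**Proof.** We take $C=E$ throughout. Each operator $A$ below is maximal monotone with full domain, so (H1) and (H2) hold.

(a) Some set $\partial g(x)$ contains two distinct elements $\xi$ and $\eta$. Indeed, either $g$ is not Gâteaux differentiable at a point of $U$, or $g$ has a subgradient at a point outside $U$. In the second case we can add to it a nonzero normal to $Dom(g)$.

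Put $e^*=\xi-\eta$, and choose $z\in U$ with $\langle x-z,e^*\rangle\ne0$. After exchanging $\xi$ and $\eta$ if necessary, this number is positive. Let $F=0$, and let $A$ be the subdifferential of $T^{-1}|\langle\cdot-z,e^*\rangle|$. Then $z\in S$. Since $e^*/T\in Az$, we have $x\notin S$.

Start from $(x_1,x_1^*)=(x,\xi)$. We have $Ax=\{e^*/T\}$ and $\xi-(s/T)e^*\in\partial g(x)$ for $0\le s\le T$. The resolvent point is unique by strict convexity. By induction, $u_n=x_n=x$, $x_n^*=\xi$ and $C_n=E$ for all $n$.

(b) Fix any starting pair. Separate the midpoint of the segment from $U$. This gives a continuous affine function $\nu$, with linear part $\nu^*$, that is nonnegative on $Dom(g)$, positive on $U$ and zero on the segment.

Let $w$ be the minimizer of $h$ on $\Phi=\{x\in Dom(g):\nu(x)=0\}$, and pick $z\in\Phi\setminus\{w\}$. Choose a continuous affine function $\mu$ with $\mu(z)=0$ and $\mu(w)=-1$. Define
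$$Ax=\{T\nu^*\},\qquad F(x,y)=\mu(x)\nu(y)-\nu(x)\mu(y).$$
Conditions (A1)-(A4) are clear, $S_A=\Phi$, and $z\in S$. Since $F(w,y)=-\nu(y)<0$ for $y\in U$, we have $w\notin S$. Hence $h>h(w)$ on $S$.

Here $x_n^*-y_n^*=T(1-\alpha_n)s_n\nu^*$. By (2.1) and (3.1),
$$\ell_n(w)\le\langle w-u_n,x_n^*-y_n^*\rangle+r_nF(u_n,w)=\big(r_n-T(1-\alpha_n)s_n\big)\nu(u_n)\le0.$$
Thus $w\in C_\infty$, so $h(\bar x)\le h(w)$ and $\bar x\notin S$.

(c) Put $R=\max\{1,\sup_n\tau_n\}$, $e_1=1$ and $e_{n+1}=e_n^2/(4R)$. For $t>0$, define
$$\omega(t)=\min\big(\{1\}\cup\{e_{n+1}:\tau_n\ge t\}\big).$$
This function is nondecreasing, and it is positive because $\tau_n\to0$. Define $G$ by $G(0)=0$, $G'(t)=t$ for $t\le0$, and $G'(t)=R^{-1}\int_0^t\omega$ for $t>0$. Then $G'$ is an increasing homeomorphism of $\mathbb R$, so $g=G^*$ is a finite differentiable kernel. Also
$$G(\tau_n)\le\tau_nG'(\tau_n)\le R\,\omega(\tau_n)\le e_n^2/4.$$

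Let $F=0$, $A=\partial|\cdot-1|$ and $x_1=-1$. Then $S=\{1\}$. We show by induction that $x_n\le-e_n$, and that $C_n$ is $\mathbb R$ or $[x_n,\infty)$. An $F$-step changes nothing. In an $A$-step, $x_n^*=x_n$ and $0<u_n^*-x_n\le\tau_n$. The cut is $[q,\infty)$, where
$$q=\frac{G(u_n^*)-G(x_n)}{u_n^*-x_n}>x_n,$$
and so $x_{n+1}=q$. If $u_n^*\le0$, then $q\le x_n/2\le-e_{n+1}$. If $u_n^*>0$, the numerator is at most $e_n^2/4-e_n^2/2$, so again $q\le-e_n^2/(4R)=-e_{n+1}$. Hence $\bar x\le0$.

(d) Let $g(a,b,d)=a\log a-a+\frac12(b^2+d^2)$ for $a\ge0$, and $g=+\infty$ otherwise. Put $c=4000$ and
$$A\equiv(c,0,0),\qquad F(x,y)=\langle y-x,Bx\rangle,\qquad B(a,b,d)=(b-1,-a,d).$$
Then $S=\{(0,b,0):b\ge1\}$. Start from $x_1=(1,0,1)$, so that
$$h(a,b,d)=a\log a-a+1+\tfrac12b^2+\tfrac12(d-1)^2.$$
We have $\min_Sh=2$ and $h(0)=3/2$. It suffices to show that $0\in C_\infty$.

In this part write $x_n=(a_n,b_n,d_n)$. Since $h(x_n)\le2$, we have $|b_n|\le2$. Odd steps are $A$-steps, with cut $ca\le(1-e^{-c})a_n$. These cuts contain $0$, and they give $a_n\le c^{-i}$ for $n\ge2i$.

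At step $k=2i$, write $u_k=(a',b',d')$. Then
$$a'=a_ke^{1-b'},\qquad b'=b_k+a',\qquad d'=d_k/2.$$
Hence $b'\ge-2$, $a'\le21c^{-i}\le1$ and $b'\le3$. Direct calculation gives
$$\ell_k(a,b,d)=\tfrac12d_k\big(d-\tfrac34d_k\big)+\rho_k(a,b),$$
where
$$\rho_k(a,b)=(b'-1)a-a'b+a'-a_k+\tfrac12a'(b'+b_k).$$
For $0\le a\le c^{-i}$ and $|b|\le2$, it follows that
$$|\rho_k(a,b)|\le120c^{-i}\le4^{-i}/8.\tag{3.9}$$

We claim that $d_{2i}\ge2^{-i}$, and argue by induction. Let $n=2i$. If no earlier cut from an $F$-step is active at $x_n$, then minimality in the third coordinate gives $d_n=1$. Otherwise $\ell_k(x_n)=0$ for some $k=2l<n$. By (3.9) and the induction hypothesis, $|\rho_k(a_n,b_n)|\le d_k^2/8$. Therefore $d_n\ge d_k/2\ge2^{-i}$, which proves the claim.

Finally, (3.9) and the claim give $\ell_k(0)\le-\frac38d_k^2+\frac18d_k^2<0$ for every even $k$. Thus $0\in C_\infty$. ∎

Theorems 3.1 and 3.2 together give the following characterization.

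**Corollary 3.3.** *Let $g$ be a kernel with $U\ne\emptyset$. Fix $\alpha\in[0,1)$ and $s,r,\tau>0$.*

(1) *Algorithm* (3.1) *with $(\alpha_n,s_n,r_n)=(\alpha,s,r)$ converges to $Proj^g_Sx_1$ for all admissible data and all starting pairs if and only if $g$ is essentially smooth and $Dom(g)\setminus U$ contains no nondegenerate segment.*

(2) *Algorithm* (3.1) *with the switching rule and $\tau_n=\tau$ has this property if and only if $g$ is essentially smooth.*

**Proof.** Sufficiency is Theorem 3.1(iii) and (ii). Necessity follows from Theorem 3.2(a) and (b). ∎

In particular, for the entropy kernel on the orthant of $\mathbb R^d$, $d\ge2$, every constant choice of the original parameters fails for some data. The switching rule succeeds with every constant step size. For a single problem, no test is needed.

**Corollary 3.4.** *Let $g$ be a kernel and let $(C,A,F)$ be admissible. Assume that $\sup_n\tau_n=\infty$, or that $g$ is essentially smooth and $\limsup_n\tau_n>0$. If $F=0$ and only $A$-steps are used, then $x_n\to Proj^g_{S_A}x_1$. If $A=N_C$ and only $F$-steps are used, then $x_n\to Proj^g_{S_F}x_1$.*

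**Proof.** In the two cases $S=S_A$ and $S=S_F$, respectively. If $\bar x\notin S$, then, as in Step 5, there are $y\in K$ and $\delta>0$ with $\ell_k(y)\le-\delta\tau_k$ for all large $k$. This contradicts Step 4. ∎

We end with the entropy on $L^1$. Here the domain of the kernel has empty interior, and the space is nonreflexive whenever it is infinite-dimensional.

**Corollary 3.5.** *Let $\Delta$ be the set of probability densities in $L^1$ of a probability space, and put $h(z)=\int z\log z$ for $z\in\Delta$. Let $B_1,B_2:\Delta\to L^\infty$ be continuous and monotone, and assume that*
$$S=\Big\{z\in\Delta:h(z)<\infty,\ \int(y-z)B_iz\ge0,\ \forall y\in\Delta,\ i=1,2\Big\}\ne\emptyset.$$
*Starting from $x_1=1$ and $C_1=\Delta$, generate*
$$
\begin{cases}
u_n=x_ne^{-\tau_nB_iu_n}\big/\int x_ne^{-\tau_nB_iu_n},\\
C_{n+1}=\{z\in C_n:\int z\log(x_n/u_n)\le0\},\\
x_{n+1}=\operatorname{argmin}_{C_{n+1}}h,
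\end{cases}
$$
*where $i=1$ in the odd phases and $i=2$ in the even phases of the switching rule. Assume that $\sup_n\tau_n=\infty$, or that $B_1$ and $B_2$ have bounded range and $\tau_n=\tau>0$. Then $\{x_n\}$ converges in $L^1$ to the minimizer of $h$ on $S$.*

**Proof.** Let $g=h$ on $\Delta$ and $g=+\infty$ elsewhere. This function is convex, and it is lower semicontinuous by Fatou's lemma. Its sublevel sets are uniformly integrable, and every $\xi\in L^\infty$ is bounded on $\Delta$. So (G1) follows from the Dunford-Pettis theorem. By Pinsker's inequality, the expression in (G2) is at least $\frac18\|x-w_n\|_1^2$. Thus $g$ is a kernel.

We have $g^*(\xi)=\log\int e^\xi$, and $\xi\in\partial g(x)$ exactly when $x=e^\xi/\int e^\xi$. In that case $V(z,\xi)=\int z\log(z/x)$ for $z\in\Delta$.

Take $C=\Delta$, $A=B_1$, $F(x,y)=\int(y-x)B_2x$ and $x_1^*=0$. By Minty's lemma and the density of $Dom(g)$ in $\Delta$, the set $S$ is that of Section 2. By Lemma 2.3, the data are admissible and the displayed iteration is an instance of (3.1). If $\sup_n\tau_n=\infty$, Theorem 3.1(i) applies.

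In the other case it suffices to prove the conclusion of Step 4, since Step 5 uses the step size hypothesis only through it. If (3.6) holds, the first part of Step 4 gives $w'\in Dom(g)$ satisfying (3.8). Pass to a subsequence along which $x_k\to\bar x$ and $u_k\to\bar x$ almost everywhere. Since $\int w'\log(w'/x_k)\le h(w')$, Fatou's lemma shows that $\bar x>0$ almost everywhere on $\{w'>0\}$. Hence $\log(x_k/u_k)\to0$ almost everywhere on that set. Moreover,
$$|\log(x_k/u_k)|\le2\tau\max_i\sup_{x\in\Delta}\|B_ix\|_\infty.$$
By dominated convergence, $\ell_k(w')=\int w'\log(x_k/u_k)\to0$ along the subsequence. This contradicts (3.8). ∎
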